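# Signed Rectified Flow: A Short Proof of the Sampling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sampling theorem of Liao, Su, Chen and Liu for *Signed Rectified Flow (Signed RF)*. The theorem says that the flow built from the signed target $(1+\alpha)\pi^+-\alpha\pi^-$ reproduces the signed density on the region it reaches. The original proof builds a barrier along the zero set, and it assumes that trajectories neither explode nor approach a degenerate zero. We replace the barrier analysis with one expectation. The density falls at a bounded rate along a trajectory, so reaching the zero set makes a certain path integral diverge, yet this integral has finite mean. Both assumptions become unnecessary: the theorem holds for any two targets with finite first moments.

## 1 Introduction

Rectified Flow (RF) transports Gaussian noise to a target distribution along an ODE [2, 3, 4]. To incorporate negative information, Liao et al. [1] apply the RF velocity formula to the signed target

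$$\pi_1^{\mathtt{sign}}=(1+\alpha)\,\pi_1^+-\alpha\,\pi_1^-,\qquad \alpha>0 .$$

Their main theorem [1, Theorem B.4] identifies the output. At each time $t<1$, the samples have density

$$\pi_t^{\mathtt{signRF}}(x)=\pi_t^{\mathtt{sign}}(x)\,\mathbf 1\{x\in\Omega_t^r\},$$

where $\pi_t^{\mathtt{sign}}$ is the signed marginal and $\Omega_t^r$ is the region reached from the source.

The difficulty is to show that no probability is lost, since a trajectory could escape to infinity or run into a zero of $\pi_t^{\mathtt{sign}}$, where the velocity is singular. The proof in [1] separates three cases. Escape to infinity is excluded by one assumption, and zeros with vanishing gradient by another. The remaining zeros are excluded by constructing a uniformly repelling neighborhood of the trajectory's limit set.

We treat the three cases together by reversing the order of the argument. The usual change of variables, which [1] performs last, is valid for the surviving trajectories however many there are. Applied to one test function, it shows that almost all of them survive.

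Sec. 2.1 fixes the notation, and Sec. 2.2 explains the idea. Appendix A discusses earlier work, in particular the expectation method of Teufel and Tumulka [5], which we adapt. Appendix B contains the complete proof.

## 2 Method

### 2.1 From the Signed Target to the Flow

**Marginal and flux.** Let $\pi_0=\mathcal N(0,I)$ on $\mathbb R^d$, and draw $X_0\sim\pi_0$ independently of $X_1^\pm\sim\pi_1^\pm$. For $t<1$, let $\pi_t^\pm$ be the density of $X_t^\pm=(1-t)X_0+tX_1^\pm$, and let $v_t^\pm(x)=\mathbb E[X_1^\pm-X_0\mid X_t^\pm=x]$. We abbreviate the signed marginal and flux as

$$p_t=\pi_t^{\mathtt{sign}}=(1+\alpha)\pi_t^+-\alpha\pi_t^-,\qquad j_t=(1+\alpha)\pi_t^+v_t^+-\alpha\pi_t^-v_t^- .$$

**Trajectories.** The Signed RF velocity is $v_t=j_t/p_t$, defined where $p_t\neq0$. Since $p_0=\pi_0>0$, a solution of $\dot z_t=v_t(z_t)$ started at time $0$ stays, for as long as it exists, in

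$$U=\{(t,x)\in[0,1)\times\mathbb R^d:\ p_t(x)>0\}.$$

Write $\Phi_t(z)$ for the maximal solution started at $z$, and $\tau(z)\in(0,1]$ for its lifetime. As in [1, Theorem B.4], the surviving initial points and the reachable region are

$$G_t=\{z:\tau(z)>t\},\qquad \Omega_t^r=\Phi_t(G_t).$$

The sampler draws $Z_0\sim\pi_0$ and follows $Z_t=\Phi_t(Z_0)$ until time $\tau=\tau(Z_0)$.

### 2.2 Survival of Signed RF Trajectories

The proof rests on the path integral

$$A=\int_0^\tau\left(|\dot Z_t|+\frac{\pi_0(Z_t)}{p_t(Z_t)}\right)dt. \tag{1}$$

Here $\pi_0$ serves only as a positive, continuous, integrable weight. Two properties of $A$ give $\tau=1$ almost surely.

- **Its mean is finite.** Surviving samples have density $p_t$ on $\Omega_t^r$. Taking the expectation therefore cancels the singular factor $1/p_t$ in both terms.
- **It is infinite on every trajectory that stops early.** A trajectory of finite length can stop early only at a zero of $p$. Tweedie's identity then gives $p_t(Z_t)\le C(\tau-t)$, so the second term is not integrable.

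**The volume picture.** The argument has a physical reading. A parcel carried by the flow keeps its mass, so its volume is proportional to $1/p_t$. A parcel heading for a zero would swell at least like $1/(\tau-t)$ and sweep out infinite space-time volume. Distinct trajectories never meet, so a bounded region has room for only a null set of such trajectories. The shape of the zero set plays no role.

## 3 Conclusion

The sampling law of Signed RF follows from a change of variables, the nonnegativity of a square, and the divergence of $\int^\tau dt/(\tau-t)$. The proof needs no limit sets, barrier neighborhoods or classification of zeros. It also shows that the two dynamical hypotheses of [1] always hold.

## A Related Work

**Signed flows.** The construction, the sampling theorem and the use of Tweedie's identity at the zero set are due to Liao et al. [1]. The later paper [6] applies the theorem under the same assumptions, and we know of no other proof.

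Our Proposition B.2 is the classical Liouville computation, which also appears in [1]. What we replace is the nonpenetration argument [1, Proposition B.3]. That argument needs the repulsive term $|\nabla p|^2/p$ to dominate uniformly near a limit set, and hence needs $\nabla p\ne0$ there. We use only that this term is nonnegative.

**Bohmian trajectories.** A velocity equal to a current divided by a density also occurs in Bohmian mechanics. Berndl et al. [7] proved almost-sure global existence in that setting, and Teufel and Tumulka [5] simplified the proof. We take our plan from [5]: prove the transport identity for survivors first, then find a quantity with finite mean that is infinite on bad paths. The bound on the expected path length is also theirs.

Their theorem does not apply here. It concerns nonnegative densities whose current vanishes at every zero, and it controls the total variation of $\log p_t(Z_t)$. For Signed RF, the corresponding integrand contains $|\nabla p|^2/p$, which is not integrable on the positive side of a nondegenerate zero. We instead combine a one-sided bound on $\frac{d}{dt}p_t(Z_t)$ with the integral of $1/p_t(Z_t)$. This integral is the time parameter of the space-time field $(p,j)$, which [5, Remark 8] uses for a different purpose.

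**Continuity equations and singular sets.** For nonnegative solutions with locally Lipschitz velocity, integrability of the flux is a standard criterion for non-explosion [8, Sec. 8.1]. Volume arguments showing that almost every trajectory misses a small set appear in [9, 10]. We do not invoke these results.

## B Proofs and Additional Derivations

**Assumption B.1 (Finite first moments).** The source is $\pi_0=\mathcal N(0,I)$, and $\pi_1^\pm$ are probability measures on $\mathbb R^d$ with finite first moments.

**Standard RF identities.** The functions $p$, $\partial_tp$, $\nabla p$, $j$ and $D_xj$ are continuous on $[0,1)\times\mathbb R^d$, and there is a constant $L<\infty$ such that

$$\partial_tp_t+\nabla\cdot j_t=0, \tag{2}$$

$$t\,j_t(x)=x\,p_t(x)+(1-t)\nabla p_t(x), \tag{3}$$

$$\int_{\mathbb R^d}|j_t(x)|\,dx\le L. \tag{4}$$

These are the continuity equation, Tweedie's identity and the first-moment bound. For completeness, they are checked at the end of this appendix.

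**Standard ODE facts.** We use the following textbook theorem [11, Chapters II and V]. If $v$ and $D_xv$ are continuous on an open subset of space-time, then a unique maximal solution passes through each of its points. The map $(t,z)\mapsto\Phi_t(z)$ is $C^1$ on its open domain, each $\Phi_t$ is injective, and Liouville's formula holds:

$$\det D\Phi_t(z)=\exp\int_0^t(\nabla\cdot v_s)(\Phi_s(z))\,ds .$$

This applies to $v=j/p$ on $U$. To make $t=0$ an interior time, set $v_t=v_0$ for $t<0$.

**Proposition B.2 (Density of the survivors).** *Under Assumption B.1, for every $t\in[0,1)$ and every Borel function $f\ge0$ on $\Omega_t^r$,*

$$\mathbb E\big[f(Z_t);\ \tau>t\big]=\int_{\Omega_t^r}f(x)\,p_t(x)\,dx. \tag{5}$$

*Proof.* On $U$, Eq. (2) reads $(\partial_t+v\cdot\nabla)\log p=-\nabla\cdot v$. Integrating along a trajectory and using Liouville's formula gives

$$p_t(\Phi_t(z))\,\det D\Phi_t(z)=\pi_0(z),\qquad z\in G_t .$$

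Now substitute $x=\Phi_t(z)$ in $\int_{G_t}f(\Phi_t(z))\,\pi_0(z)\,dz$. ∎

**Theorem B.3 (Sampling law).** *Under Assumption B.1, almost every trajectory exists on $[0,1)$ and satisfies $p_t(Z_t)>0$ throughout. For every $t\in[0,1)$, the density of $Z_t$ is*

$$\pi_t^{\mathtt{signRF}}(x)=\pi_t^{\mathtt{sign}}(x)\,\mathbf 1\{x\in\Omega_t^r\},\qquad\text{and hence}\qquad\int_{\Omega_t^r}\pi_t^{\mathtt{sign}}(x)\,dx=1 .$$

*Proof.* By Eq. (5), it suffices to show that $\tau=1$ almost surely. Apply Eq. (5) to $f=(|j_t|+\pi_0)/p_t$ and integrate over $t$. By Tonelli's theorem and Eq. (4), the path integral (1) satisfies

$$\mathbb E[A]=\int_0^1\!\int_{\Omega_t^r}\big(|j_t|+\pi_0\big)\,dx\,dt\le L+1 .$$

Thus $A<\infty$ almost surely.

Suppose that a trajectory has $A<\infty$ and $\tau<1$. Its length is finite, so it is bounded and converges to some point $x_*$ as $t\uparrow\tau$. We must have $p_\tau(x_*)=0$, since otherwise $(\tau,x_*)\in U$ and the solution could be continued. By the chain rule and Eq. (3), for $t\in[\tau/2,\tau)$,

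$$\frac{d}{dt}\,p_t(Z_t)=\left[\partial_tp_t+\frac{x\cdot\nabla p_t}{t}+\frac{1-t}{t}\,\frac{|\nabla p_t|^2}{p_t}\right]_{x=Z_t}\ \ge\ -C$$

for some $C>0$. Indeed, the first two terms are continuous on $[\tau/2,\tau]\times\mathbb R^d$, hence bounded along the path, and the third is nonnegative. Integrating from $t$ to $\tau$ gives $p_t(Z_t)\le C(\tau-t)$. On the bounded path we also have $\pi_0(Z_t)\ge c$ for some $c>0$. Therefore

$$A\ \ge\ \int_{\tau/2}^{\tau}\frac{c\,dt}{C(\tau-t)}=\infty,$$

a contradiction. ∎

**Remark B.4 (The original assumptions).** Assumption B.1 is part of [1, Assumption B.2], so Theorem B.3 contains both [1, Proposition B.3] and [1, Theorem B.4]. The additional conditions imposed there, non-explosion and avoidance of degenerate zeros before time $1$, hold on every trajectory with $\tau=1$. They are therefore automatic.

The exceptional null set can be nonempty. In the symmetric Gaussian example of [1, Remark B.5], the trajectory started at the origin stays there and meets the zero set.

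**Verification of the standard RF identities.** Let $\mu=(1+\alpha)\pi_1^+-\alpha\pi_1^-$, and put

$$\xi=\frac{x-ty}{1-t},\qquad g=(1-t)^{-d}\,\pi_0(\xi).$$

Conditioning each branch on $X_1^\pm=y$ gives

$$p_t(x)=\int g\,\mu(dy),\qquad j_t(x)=\int(y-\xi)\,g\,\mu(dy).$$

Direct differentiation gives

$$\nabla_xg=-\frac{\xi\,g}{1-t},\qquad \partial_tg=\frac{d+\xi\cdot(y-\xi)}{1-t}\,g=-\nabla_x\cdot\big((y-\xi)g\big).$$

Any polynomial in $\xi$ times $\pi_0(\xi)$ is bounded. Hence, for $t\le T<1$, both integrands, their first $x$-derivatives and $\partial_tg$ are bounded by $C_T(1+|y|)$, which is $|\mu|$-integrable. Dominated convergence gives the stated continuity and permits differentiation under the integral.

Eq. (2) now follows from the formula for $\partial_tg$. Eq. (3) follows from the formula for $\nabla_xg$ and the identity $t(y-\xi)=x-\xi$. Changing variables from $x$ to $\xi$ gives Eq. (4) with

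$$L=\iint|y-\xi|\,\pi_0(\xi)\,d\xi\,|\mu|(dy)<\infty .$$
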